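# Replicator dynamics with experience-dependent turnover of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing players by naive newcomers at a constant rate is known to damp the cycles of proportional imitation in zero-sum games. We ask whether it still does so when the rate of leaving depends on experience. Career lengths are drawn, independently of play, from any law with finite variance, and newcomers use every strategy with positive probability. We show that every contractive game, and in particular every zero-sum game, has exactly one turnover equilibrium. We then find a necessary and sufficient condition on the career law for this equilibrium to be locally asymptotically stable in all such games and for all priors. The condition holds whenever the exit rate is nonincreasing in experience. It fails for every non-exponential law with coefficient of variation at most one. When it fails, a four-strategy zero-sum variant of rock-paper-scissors has an oscillatory instability. Constant-rate turnover is therefore a borderline case.

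## I. Introduction

A population that learns by imitation need not settle down. If players copy better strategies at a rate proportional to the payoff gain, the strategy frequencies obey the replicator equation, which cycles forever in games such as rock-paper-scissors [1,2]. Juul, Kianercy, Bernhardsson and Pigolotti [3] added turnover to this process: players leave at a rate $\chi$, and their replacements draw a strategy from a prior $\mathbf x^0$. Starting from a population divided into experience classes, they obtained

$$\dot x_i=x_i(\pi_i-\bar\pi)+\chi\,(x_i^0-x_i),\tag{1}$$

where $x_i$ and $\pi_i$ are the frequency and payoff of strategy $i$, and $\bar\pi$ is the mean payoff. They observed that the cycles of rock-paper-scissors and matching pennies then decay to a *turnover equilibrium*. Equation (1) is also a replicator-mutator equation, and mutation is known to be stabilizing [4,5]. Abe, Sakamoto and Iwasaki proved global convergence of this equation in all two-player zero-sum games [6].

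Equation (1) closes because a veteran is exactly as likely to leave as a beginner. Many careers are not like this. Employees retire, officials serve fixed terms, and users of an online game may be most likely to quit in their first days. Is the damping caused by turnover itself, or does it depend on who leaves?

To our knowledge, this question has not been addressed. Age-structured replicator models treat strategies inherited at birth [7,8]. Population games with Erlang clocks change the timing of revisions among permanent players [9], and steady-state learning with finite lifetimes concerns Bayesian agents [10]. An analogous question, on the effect of age-dependent mortality, has been studied for epidemics [11].

In this paper we determine exactly which career laws with finite variance give local stability in every contractive game [12]. We use the established link between stability in contractive games and passivity, that is, positivity of the real part of a frequency response [13–15]. The new ingredients are an explicit formula for the response of the experience-structured population, for any number of strategies, and the reduction of its positivity to one scalar inequality.

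Section II presents the model and Section III the results. Sections IV and V construct unstable games. The derivations are in the appendices.

## II. Model

Each entering player draws a career length $T>0$, independently of play, with mean $m$ and finite variance. The stationary density of experience $\tau$ is

$$\rho(\tau)=\Pr(T>\tau)/m .$$

There are $n$ strategies, with twice continuously differentiable payoffs $\pi_i(\mathbf x)$. All priors are assumed to satisfy $x_i^0>0$ for every $i$.

Let $y_i(\tau,t)$ be the fraction of players of experience $\tau$ who use strategy $i$ at time $t$. The imitation rule of Ref. [3], in continuous time, reads

$$(\partial_t+\partial_\tau)y_i=\sum_j\big[y_jx_i(\pi_i-\pi_j)_+-y_ix_j(\pi_j-\pi_i)_+\big],\tag{2}$$

$$\mathbf y(0,t)=\mathbf x^0,\qquad \mathbf x(t)=\int_0^\infty\rho(\tau)\,\mathbf y(\tau,t)\,d\tau .\tag{3}$$

For given $\mathbf x(t)$, Eq. (2) is the forward equation of a Markov chain whose rates are Lipschitz in $\mathbf x$. Picard iteration therefore gives a unique global solution from any initial profile. For $\rho=\chi e^{-\chi\tau}$, integration over $\tau$ returns Eq. (1).

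A turnover equilibrium is a time-independent solution $(\mathbf x^*,\mathbf y^*)$. It is *stable* if $\sup_t|\mathbf x(t)-\mathbf x^*|$ tends to zero with $\sup_\tau|\mathbf y(\tau,0)-\mathbf y^*(\tau)|$. It is *asymptotically stable* if, in addition, $\mathbf x(t)\to\mathbf x^*$ for all small initial deviations.

A *characteristic root* is a number $z$ with $\operatorname{Re}z\ge0$ for which the linearized equations have a solution proportional to $e^{zt}$ with $\delta\mathbf x\ne0$. Appendix D shows that the absence of such roots implies asymptotic stability, and that a root with $\operatorname{Re}z>0$ implies instability.

A game is *contractive* if

$$(\mathbf x-\mathbf x')\cdot\big(\boldsymbol\pi(\mathbf x)-\boldsymbol\pi(\mathbf x')\big)\le0\quad\text{for all }\mathbf x,\mathbf x'.$$

Zero-sum games, $\boldsymbol\pi=A\mathbf x$ with $A$ antisymmetric, are contractive.

We write hats for Laplace transforms. The career law will enter through

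$$F(z)=1-\hat\rho(z),\qquad \phi(z)=\frac{z}{F(z)},\qquad \psi_\mu(z)=z\,\frac{\phi(z)-\phi(\mu)}{z-\mu}\quad(\mu\ge0).\tag{4}$$

On the closed right half-plane, $|\hat\rho(z)|<1$ for $z\ne0$, and $1/\phi$ is the transform of the integrable function $t\mapsto\int_t^\infty\rho$. Thus $\phi$ is continuous and zero-free there, analytic inside, and increasing on $[0,\infty)$.

Since $\hat\rho(z)=(1-\mathbb Ee^{-zT})/(mz)$, both $\phi$ and $\psi_\mu$ equal $z+O(1)$ on this half-plane, and

$$\phi(0)=\frac{2m}{\mathbb ET^2},\qquad \lim_{z\to+\infty}\big[\phi(z)-z\big]=\frac1m.\tag{5}$$

Constant-rate turnover has $\phi(z)=z+\chi$ and $\psi_\mu(z)=z$.

## III. Turnover equilibria and their stability

The equilibria can be characterized for every career law. Let $H$ be the inverse of the increasing function $\Lambda\mapsto1/\hat\rho(\Lambda)-1$ on $[0,\infty)$. For $\mathbf x$ in the interior of the simplex, set

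$$r_i=\frac{x_i^0}{x_i},\qquad q(r)=\sum_jx_j(r-r_j)_+,\qquad \Pi_i(\mathbf x)=-\int_1^{r_i}H'(q(r))\,dr .$$

**Theorem 1.** *In any game, the turnover equilibria are the interior points at which $\pi_i(\mathbf x)-\Pi_i(\mathbf x)$ does not depend on $i$. On the simplex, $\boldsymbol\Pi$ is the gradient of the strictly convex function*

$$R(\mathbf x)=\int_0^\infty\big[H(q(r))-H((r-1)_+)\big]\frac{dr}{r}.$$

*A contractive game has exactly one turnover equilibrium, and this equilibrium has no real characteristic root.*

For constant-rate turnover, $\pi_i-\Pi_i=\pi_i+\chi(x_i^0/x_i-1)$ is the effective payoff of Ref. [3].

In a contractive game, then, changing the career law cannot create further equilibria. It can only create oscillatory instabilities, and our main result says exactly when it does.

**Theorem 2.** *For a career law with finite variance, the following are equivalent.*

*(a) In every contractive game, with any number of strategies and any prior, the turnover equilibrium is asymptotically stable.*

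*(b) The turnover equilibrium is stable for all the four-strategy zero-sum games and priors of Section IV.*

*(c) For all $\mu,\omega>0$,*

$$\phi(\mu)\le\operatorname{Re}\phi(\mathrm i\omega)+\frac{\mu}{\omega}\operatorname{Im}\phi(\mathrm i\omega).\tag{6}$$

We call such a career law *stabilizing*. The right-hand side of (6) is the real affine function that agrees with $\phi$ at $\pm\mathrm i\omega$, so the condition is a form of concavity. Constant-rate turnover satisfies it with equality for all $\mu$ and $\omega$.

The right-hand side of (6) minus the left-hand side equals $(1+\mu^2/\omega^2)\operatorname{Re}\psi_\mu(\mathrm i\omega)$. The harmonic function $\operatorname{Re}\psi_\mu$ is bounded below, so the minimum principle makes (6) equivalent to

$$\operatorname{Re}\psi_\mu(z)\ge0\qquad\text{for all }\mu\ge0\text{ and }\operatorname{Re}z\ge0.\tag{7}$$

The case $\mu=0$ follows by continuity.

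The criterion has simple consequences in terms of the exit rate $-\frac{d}{d\tau}\log\Pr(T>\tau)$.

**Corollary 3.** *Among career laws with finite variance:*

*(i) Every law with a nonincreasing exit rate is stabilizing.*

*(ii) Every stabilizing law satisfies $\mathbb Ee^{-\mu T}\ge1/(1+m\mu)$ for all $\mu>0$. It is either exponential or has $\operatorname{Var}T>m^2$.*

A nondecreasing exit rate implies $\operatorname{Var}T\le m^2$ [16]. Hence a monotone exit rate is stabilizing if and only if it is nonincreasing. For example, gamma and Weibull careers are stabilizing exactly when their shape parameter is at most one.

The first inequality in (ii) fails at large $\mu$ whenever $\Pr(T\le t)=o(t)$ as $t\to0$. This rules out log-normal careers, and careers with a positive minimum length, however large their variance.

## IV. Rock-paper-scissors

We add to rock-paper-scissors a beginner's blunder $B$, which loses an amount $c>0$ against each proper move. With stake $\sigma>0$, the payoffs are

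$$\begin{aligned}
\pi_R&=\sigma(x_S-x_P)+cx_B, &\qquad \pi_P&=\sigma(x_R-x_S)+cx_B,\\
\pi_S&=\sigma(x_P-x_R)+cx_B, & \pi_B&=-c\,(x_R+x_P+x_S).
\end{aligned}$$

This game is zero-sum. The prior is $(\epsilon/3,\epsilon/3,\epsilon/3,1-\epsilon)$ with $0<\epsilon<1$.

Given $\mu>0$, put $X=1-(1-\epsilon)\hat\rho(\mu)$ and choose $c=\mu/X$. At $\mathbf x^*=(X/3,X/3,X/3,1-X)$ the proper moves earn equal payoffs, and players abandon the blunder at rate $\mu$. So $\mathbf x^*$ is the turnover equilibrium. By Appendix A, the perturbations that rotate among $R$, $P$ and $S$ have the characteristic equation

$$D(z):=\frac{\epsilon}{X}\,\phi(z)+\Big(1-\frac{\epsilon}{X}\Big)\psi_\mu(z)=\pm\,\mathrm i\,\frac{\sigma X}{\sqrt3}.\tag{8}$$

*Proof that (b) implies (c).* The function $D$ does not depend on $\sigma$. If the equilibrium is stable for every $\sigma$, then $D$ takes no nonzero imaginary value on $\operatorname{Re}z>0$. Its image is open, so it also omits zero. The image is connected and contains large positive numbers, hence $\operatorname{Re}D>0$. Letting $\epsilon\to0$ at fixed $\mu$ gives (7). ∎

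Equation (8) also shows the mechanism. If $T$ has a density, then as $|z|\to\infty$ in the right half-plane,

$$D(z)=z+\frac1m-\pi_R(\mathbf x^*)+o(1).$$

Turnover damps fast cycles at rate $1/m$. Players who abandon the blunder copy the currently popular moves, and this amplifies the cycles at rate $\pi_R(\mathbf x^*)=c(1-X)$. Under Eq. (1), no strategy can earn $\chi=1/m$ above the mean at equilibrium, so damping always wins. Other career laws need not obey this bound.

As an example, let a career consist of two successive exponential stages of unit mean, so that $\phi(z)=2(z+1)^2/(2z+3)$. Take $\mu=1$ and $\epsilon=1/17$, which gives $X=11/17$ and $c=17/11$. Then

$$D(z)=z+\frac{2-z}{11(2z+3)},\qquad \operatorname{Re}D(\mathrm i\omega)=\frac{6-2\omega^2}{11(9+4\omega^2)} .$$

Equation (8) is now quadratic. Its solutions meet the imaginary axis only at $\omega=\pm\sqrt3$, which happens for $\sigma=544/121$. As $\sigma\to\infty$, one solution has real part tending to $1/22$. The only equilibrium is therefore unstable for every stake $\sigma>544/121\approx4.5$. With exponential careers of the same mean, the equilibrium of this game is stable at every stake.

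## V. Two-agent two-action games

Theorem 1 and the implication from (c) to (a) extend to several populations, each with its own prior and career law. Contractivity is then required of the sum over populations, and inequality (B3) below is summed in the same way. In particular, stabilizing careers give asymptotic stability in every zero-sum game between two populations.

In the other direction, two actions suffice to destabilize careers that are more regular than exponential ones.

**Proposition 4.** *If two populations share a career law with $\operatorname{Var}T<m^2$, there are priors and a two-action zero-sum game between them whose turnover equilibrium is unstable.*

*Proof.* Choose $\Lambda>0$, and let both priors give weight $\theta\in(0,1)$ to the second action. Put $x^*=1-\theta\hat\rho(\Lambda)$ and $\Delta=\Lambda/x^*$. Let $x$ and $\tilde x$ be the frequencies of the first action, and let the second population pay the first

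$$\sigma(x-x^*)(\tilde x-x^*)+\Delta\,(x-\tilde x).$$

At $x=\tilde x=x^*$ the first action has advantage $\Delta$ in both populations, so this is the turnover equilibrium.

By Eq. (A6) with $n=2$, a perturbation of the advantage is related to the resulting change in frequency by $\delta\Delta=E(z)\,\delta x$, where

$$E(z)=\frac1{x^*}\left[\frac{z}{\theta\,[F(z+\Lambda)-F(\Lambda)]}-\Delta\right].$$

The characteristic equation is $E(z)=\pm\mathrm i\sigma$.

Suppose all these equilibria are stable. The argument of Section IV gives $\operatorname{Re}E>0$ on $\operatorname{Re}z>0$. Letting $\theta\to1$ and then $\Lambda\to0$ yields $\operatorname{Re}\phi(z)\ge\phi(0)$. Property (P2) of Appendix B now gives $\phi(z)-\phi(0)\ge z$ for $z>0$. By (5), this forces $\mathbb ET^2\ge2m^2$, a contradiction. ∎

## VI. Discussion and conclusion

Turnover has two distinct effects in contractive games. It selects a unique equilibrium, and it does so for every career law with finite variance. It also damps small oscillations, but it does so in all such games only under condition (6). An exit rate that falls with experience is always safe. Any rising exit rate, however slight the rise, destabilizes some zero-sum game.

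Our stability results are local. We have not shown that stabilizing careers give convergence from every initial profile, and we have not identified the attractor that replaces an unstable equilibrium. The results also concern the imitation rule (2). Other microscopic rules that reduce to Eq. (1) at a constant exit rate may behave differently for other career laws.

## Appendix A: Stationary states and linear response

Label the strategies so that $\pi_1\ge\dots\ge\pi_n$, and define

$$X_k=\sum_{i\le k}x_i,\quad U_k=\sum_{j>k}y_j,\quad \Lambda_k=\sum_{i<k}x_i(\pi_i-\pi_k),\quad W_k=\sum_{j>k}y_j(\pi_k-\pi_j).$$

Here $\Lambda_k$ is the rate of abandoning strategy $k$. It satisfies $\Lambda_1=0$ and $\Lambda_{k+1}-\Lambda_k=X_k(\pi_k-\pi_{k+1})$.

While the ordering persists, $U_h$ decreases at rate $\sum_{i\le h<j}x_iy_j(\pi_i-\pi_j)$. Splitting each payoff difference at $\pi_k$ gives

$$(\partial_t+\partial_\tau)U_h=-\Lambda_kU_h-X_hW_k\qquad\text{for both }h=k-1\text{ and }h=k.\tag{A1}$$

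**Stationary states.** The map that sends $\mathbf x$ to the average $\int\rho\,\mathbf y$ of its stationary profile is continuous, so it has a fixed point by Brouwer's theorem. Every fixed point is interior, because $y_i(\tau)\ge x_i^0e^{-\Lambda_i\tau}$.

For a fixed interior $\mathbf x$, introduce the coordinates

$$\zeta_k=\frac{U_{k-1}}{X_{k-1}}-\frac{U_k}{X_k}\quad(2\le k\le n),\qquad\text{so that}\quad U_h=X_h\sum_{l>h}\zeta_l .$$

The terms $W_k$ in (A1) cancel in these coordinates. The stationary profile is

$$\zeta_k(\tau)=a_ke^{-\Lambda_k\tau},\qquad W_k(\tau)=\sum_{l>k}(\Lambda_l-\Lambda_k)\,a_le^{-\Lambda_l\tau},\tag{A2}$$

where the second formula uses $W_k=\sum_{h\ge k}(\pi_h-\pi_{h+1})U_h$. The prior gives

$$a_k=\frac{x_k\,(1+q_k)}{X_{k-1}X_k}>0,\qquad q_k=\sum_{i<k}x_i(r_k-r_i).$$

Condition (3) becomes

$$a_k\hat\rho(\Lambda_k)=\frac1{X_{k-1}}-\frac1{X_k},\qquad\text{that is,}\quad\Lambda_k=H(q_k).\tag{A3}$$

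Since $q_{k+1}-q_k=X_k(r_{k+1}-r_k)$, this forces $r_1\le\dots\le r_n$, and then $q_k=q(r_k)$. The function $q$ has slope $X_k$ between $r_k$ and $r_{k+1}$. So (A3) gives

$$\pi_k-\pi_{k+1}=\int_{r_k}^{r_{k+1}}H'(q(r))\,dr=\Pi_k-\Pi_{k+1}.$$

Conversely, these equations order the $r_k$ because $H'>0$, and they telescope to (A3). This proves the first statement of Theorem 1.

Put $p_l=a_l/\phi(\Lambda_l)>0$. Subtracting the sum of (A3) from $\sum_la_l=(1-x_1^0)/x_1$ gives

$$r_1+\sum_l\Lambda_lp_l=1.\tag{A4}$$

**Ties.** Suppose $\pi_i=\pi_j$ at equilibrium, with $i<j$. Then $r_i=r_j$. The ratios $y_i^*/x_i^*$ and $y_j^*/x_j^*$ solve the same equation in $\tau$ with the same initial value, so they coincide.

Near the equilibrium, the true net flow from $j$ to $i$ differs from the ordered flow $y_jx_i(\pi_i-\pi_j)$ by

$$(y_jx_i-y_ix_j)(\pi_j-\pi_i)_+=O\big(|\delta\mathbf x|\,(|\delta\mathbf x|+|\delta\mathbf y|)\big).\tag{A5}$$

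We may therefore linearize (A1) even when payoffs are tied.

**Linear response.** Perturb the payoffs by $\mathbf v e^{zt}$ and the frequencies by $\delta\mathbf x\,e^{zt}$, keeping the denominators in $\zeta_k$ at their equilibrium values. For $2\le k,l\le n$, set

$$b_k=\frac{\delta X_k}{X_k}-\frac{\delta X_{k-1}}{X_{k-1}},\qquad V_k=\sum_{i<k}x_i(v_k-v_i),\qquad M_{kl}=\min(\Lambda_k,\Lambda_l).$$

We have $\delta X_h/X_h=-\sum_{l>h}b_l$ and $V_{h+1}-V_h=X_h(v_{h+1}-v_h)$, with $V_1=0$. Summation by parts gives

$$-\delta\Lambda_k=V_k+\sum_lM_{kl}b_l,\qquad \sum_i\overline{\delta x_i}\,v_i=\sum_k\bar b_kV_k .$$

With $s_k=z+\Lambda_k$, the linearizations of (A1) and (3) are

$$(s_k+\partial_\tau)\,\delta\zeta_k=-\zeta_k\,\delta\Lambda_k+W_kb_k,\qquad\delta\zeta_k(0)=0,\qquad\int\rho\,\delta\zeta_k=b_k .$$

By (A2), the right-hand side of the first equation is a sum of exponentials. The solution of $(s+\partial_\tau)f=e^{-\mu\tau}$ with $f(0)=0$ has $\rho$-average

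$$\kappa(s,\mu)=\frac{F(s)-F(\mu)}{s-\mu}=\frac1{\phi(\mu)}\left[1-\frac{\psi_\mu(s)}{\phi(s)}\right].$$

Consequently,

$$\Big[1-\sum_{l>k}(\Lambda_l-\Lambda_k)\,a_l\,\kappa(s_k,\Lambda_l)\Big]b_k=-a_k\,\kappa(s_k,\Lambda_k)\,\delta\Lambda_k .$$

For $\operatorname{Re}s\ge\Lambda$ we have $\kappa(s,\Lambda)\ne0$. Indeed, $|\hat\rho(s)|<\hat\rho(\Lambda)$ if $s\ne\Lambda$, and $F'(\Lambda)>0$. Define

$$g_\Lambda(s)=\frac1{\kappa(s,\Lambda)},\qquad J_{\Lambda,\mu}(s)=\frac{g_\Lambda(s)\,\psi_\mu(s)}{\phi(s)} .$$

Replacing the $1$ in the square bracket multiplying $b_k$ by the left-hand side of (A4), we obtain the response formula

$$V_k=\frac{D_k(z)}{a_k}\,b_k-\sum_lM_{kl}b_l,\tag{A6}$$

$$D_k(z)=g_{\Lambda_k}(s_k)\Big(r_1+\sum_lM_{kl}p_l\Big)+\sum_{l>k}(\Lambda_l-\Lambda_k)\,p_l\,J_{\Lambda_k,\Lambda_l}(s_k).$$

**Derivation of Eq. (8).** In Section IV we have $\Lambda_2=\Lambda_3=0$, $\Lambda_4=\mu$ and $r_1=\epsilon/X$. Since $g_0=\phi$ and $J_{0,\mu}=\psi_\mu$, Eq. (A4) gives $D_2=D_3=D$.

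Take $\delta\mathbf x=(1,w,w^2,0)$ with $w=e^{\pm2\pi\mathrm i/3}$. Then $\mathbf v=\mp\mathrm i\sqrt3\,\sigma\,\delta\mathbf x$ and $b_4=V_4=0$, so (A6) holds for $k=4$. For $k=2,3$, Eq. (A3) gives $b_k/a_k=(k-1)\delta x_k-\delta X_{k-1}$. Hence $V_k=\mp\mathrm i(\sigma X/\sqrt3)\,b_k/a_k$, and (A6) reduces to (8).

## Appendix B: Proof of Theorems 1 and 2

A function is *positive real* if it is analytic with nonnegative real part on $\operatorname{Re}z>0$, and real for $z>0$. Every such function has a representation [17]

$$\frac{f(z)}z=A+\int_{[0,\infty)}\frac{\nu(d\omega)}{z^2+\omega^2},\qquad A\ge0,\quad\nu\ge0 .$$

We use three immediate consequences.

- **(P1)** $\operatorname{Im}[f(z)/z]\le0$ in the open first quadrant.
- **(P2)** $f(z)/z\ge\lim_{t\to+\infty}f(t)/t$ for $z>0$.
- **(P3)** $f(z)-w/z$ is positive real for every real $w\le\lim_{t\downarrow0}tf(t)=\nu(\{0\})$.

**Lemma 5.** *Let $0\le\Lambda\le\mu$. The inequalities*

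$$\operatorname{Re}g_\Lambda(s)\ge\phi(\Lambda),\qquad\operatorname{Re}J_{\Lambda,\mu}(s)\ge0\tag{B1}$$

*hold for all real $s\ge\Lambda$. Under condition (7), they hold whenever $\operatorname{Re}s\ge\Lambda$.*

*Proof.* For real $s$, the first inequality follows from the concavity of $F$ and $F(0)=0$. The second holds because $\phi$ is increasing.

Now assume (7). For $\Lambda=0$, both inequalities are instances of (7), since $g_0-\phi(0)=\psi_0$. Let $\Lambda>0$, and write $G=g_\Lambda(s)-\phi(\Lambda)$. The second formula for $\kappa$ gives $G=g_\Lambda\psi_\Lambda/\phi$, which is nonzero because $\operatorname{Re}\psi_\Lambda>0$ in the open half-plane. Using $\phi(s)-\psi_\Lambda(s)=\phi(\Lambda)-\Lambda\psi_\Lambda(s)/s$, we find

$$\frac1G=\frac1{\psi_\Lambda(s)}-\frac{F(\Lambda)}s.\tag{B2}$$

The function $1/\psi_\Lambda$ is positive real, and

$$\lim_{t\downarrow0}\frac t{\psi_\Lambda(t)}=\frac\Lambda{\phi(\Lambda)-\phi(0)}\ge F(\Lambda).$$

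By (P3), $\operatorname{Re}G\ge0$. This is the first inequality.

For the second, note that $J_{\Lambda,\mu}(s)=s/\hat\rho(\Lambda)+O(1)$ on $\operatorname{Re}s\ge\Lambda$. Its real part is bounded below. By the minimum principle and conjugation symmetry, it suffices to treat $s=\Lambda+\mathrm i\omega$ with $\omega>0$.

Fix such an $s$, and let $N=s\,g_\Lambda(s)/\phi(s)=sG/\psi_\Lambda(s)$. By (B2), $N=s+F(\Lambda)G$, so $\operatorname{Re}N\ge0$. Consider the affine function of a real variable

$$L(\xi)=\operatorname{Re}\left[N\,\frac{\phi(s)-\xi}{s-\mu}\right],\qquad\text{for which}\quad L(\phi(\mu))=\operatorname{Re}J_{\Lambda,\mu}(s).$$

Write $\phi(s)=\alpha+\beta s$ with $\alpha,\beta$ real. For any $\mu'\ge0$,

$$\frac{\psi_{\mu'}(s)}s=\beta+\frac{\alpha+\beta\mu'-\phi(\mu')}{s-\mu'} .$$

So (P1) gives $0<\phi(\mu')\le\alpha+\beta\mu'$ for all $\mu'\ge0$. It follows that $\beta\ge0$ and

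$$\phi(\Lambda)\le\phi(\mu)\le\alpha+\beta\mu .$$

It remains to check that $L$ is nonnegative at both ends of this interval. At the upper end, $L=\beta\operatorname{Re}N\ge0$. At the lower end, with $d=\mu-\Lambda\ge0$,

$$L=\operatorname{Re}\left[G\,\frac{\mathrm i\omega}{\mathrm i\omega-d}\right]=\frac{\omega^2\operatorname{Re}G+d\,\omega\operatorname{Im}G}{\omega^2+d^2}.$$

This is nonnegative, because $\operatorname{Re}G\ge0$ and $\operatorname{Im}G=\omega\operatorname{Re}\big[1/(\hat\rho(\Lambda)-\hat\rho(s))\big]>0$. ∎

**The dissipation inequality.** Whenever (B1) applies,

$$\frac{\operatorname{Re}D_k}{a_k}\ge\frac1{p_k}\Big(r_1+\sum_lM_{kl}p_l\Big).$$

On the other hand, $2|b_kb_l|\le|b_k|^2p_l/p_k+|b_l|^2p_k/p_l$ gives

$$\sum_{k,l}M_{kl}\bar b_kb_l\le\sum_k\frac{|b_k|^2}{p_k}\sum_lM_{kl}p_l .$$

Inserting both bounds in (A6), and using $a_k\le1/x_1$, we obtain

$$\operatorname{Re}\sum_i\overline{\delta x_i}\,v_i\;\ge\;r_1\sum_k\frac{|b_k|^2}{p_k}\;\ge\;\phi(0)\,x_1^0\sum_k|b_k|^2\;\ge\;c_0\,|\delta\mathbf x|^2.\tag{B3}$$

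The last step uses $|\delta X_h|\le\sum_l|b_l|$. The constant $c_0>0$ depends only on $n$, $\phi(0)$ and $\min_ix_i^0$. Inequality (B3) holds for real $z\ge0$ under every career law, and for all $\operatorname{Re}z\ge0$ under (7).

*Proof of Theorem 2.* For a characteristic root, $\mathbf v$ is the Jacobian of $\boldsymbol\pi$ applied to $\delta\mathbf x\ne0$. In a contractive game the left-hand side of (B3) is then nonpositive, which is impossible. By Appendix D, (c) implies (a). Clearly (a) implies (b), and Section IV shows that (b) implies (c). ∎

*End of the proof of Theorem 1.* The same contradiction excludes real characteristic roots for every career law.

The integrand defining $R$ vanishes outside $[\min_jr_j,\max_jr_j]$. Differentiating it along a vector with $\sum_j\delta x_j=0$ gives

$$\int_0^\infty H'(q(r))\sum_{j:\,r_j<r}\delta x_j\,dr=\boldsymbol\Pi\cdot\delta\mathbf x ,$$

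so $\boldsymbol\Pi$ is the gradient of $R$.

Every interior $\mathbf x$ is stationary under the payoff vector $\boldsymbol\Pi(\mathbf x)$. Where the $r_i$ are distinct, this family of stationary states is smooth in $\mathbf x$, by (A2) and (A3). Its derivative solves the linearized equations with $z=0$. Thus (B3) bounds the Hessian of $R$ below by $c_0$ at such points.

The exceptional points lie on the finitely many hyperplanes $x_i^0x_j=x_j^0x_i$, and $\boldsymbol\Pi$ is continuous. Integrating along segments contained in none of these hyperplanes, and passing to limits, gives

$$(\mathbf x-\mathbf x')\cdot\big(\boldsymbol\Pi(\mathbf x)-\boldsymbol\Pi(\mathbf x')\big)\ge c_0\,|\mathbf x-\mathbf x'|^2$$

for all interior $\mathbf x,\mathbf x'$. Hence $R$ is strictly convex. For two turnover equilibria of a contractive game the left-hand side is nonpositive, so they coincide. ∎

## Appendix C: Proof of Corollary 3

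(i) A nonincreasing exit rate makes $\rho$ a log-convex probability density. We use the theorem of de Bruijn and Erdős, in its continuous form [18]: the renewal density of a log-convex probability density is log-convex.

Thus $u=\sum_{k\ge1}\rho^{*k}$ is convex, with $u(0)=1/m$ and $z\hat u(z)=\phi(z)-z$. This last quantity is bounded as $z\downarrow0$, so $u$ does not tend to infinity. Being convex, $u$ is therefore nonincreasing.

The function $w=-u'$ is then nonnegative, nonincreasing and integrable, and $\phi(z)=z+1/m-\hat w(z)$. For $\mu>0$ it follows that

$$\psi_\mu(z)=z+z\,\hat w_\mu(z),\qquad w_\mu(t)=\int_0^\infty e^{-\mu a}\,w(t+a)\,da .$$

The function $w_\mu$ is also nonnegative, nonincreasing and integrable. Hence

$$\operatorname{Re}\psi_\mu(\mathrm i\omega)=\omega\int_0^\infty w_\mu(t)\sin\omega t\,dt\ge0,$$

which is (6).

(ii) By (7) and (P2), $\psi_\mu(z)/z\ge1$ for all $z>0$ and $\mu\ge0$. So $\phi(z)-z$ is nondecreasing, and (5) gives

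$$\frac{2m}{\mathbb ET^2}\le\phi(\mu)-\mu\le\frac1m .$$

The right inequality rearranges to $\mathbb Ee^{-\mu T}\ge1/(1+m\mu)$. The outer terms give $\operatorname{Var}T\ge m^2$. In case of equality, $\phi(z)=z+1/m$. Then $\hat\rho(z)=1/(1+mz)$, and the law is exponential. ∎

## Appendix D: From characteristic roots to nonlinear stability

Write Eq. (2) as $(\partial_t+\partial_\tau)\mathbf y=\mathbf yQ(\mathbf x)$, with row vectors and the $\ell^1$ norm. Put $\mathbf u=\mathbf x-\mathbf x^*$, $\mathbf e=\mathbf y-\mathbf y^*$ and $Q^*=Q(\mathbf x^*)$. All operators below act on vectors whose entries sum to zero.

Suppose that $\sup_\tau|\mathbf e(\tau,0)|\le\varepsilon\le\eta$, and that $|\mathbf u|\le\eta$ up to the current time, with $\eta$ small. Markov evolution does not increase the $\ell^1$ norm, so $|\mathbf e(\tau,t)|\le\min\{2,\varepsilon+C\eta\tau\}$. By (A5),

$$(\partial_t+\partial_\tau)\mathbf e=\mathbf eQ^*+\mathbf uB(\tau)+O\big(|\mathbf u|(|\mathbf u|+|\mathbf e|)\big),$$

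with $B$ bounded. Integrating along characteristics and averaging over $\rho$ yields

$$\mathbf u=\mathbf f+\mathbf u*K+\mathbf h,\tag{D1}$$

where

$$\mathbf f(t)=\int_0^\infty\rho(a+t)\,\mathbf e(a,0)\,da\;e^{tQ^*},\qquad K(t)=\int_0^\infty\rho(a+t)\,B(a)\,da\;e^{tQ^*},$$

$$|\mathbf h|\le k_\eta*|\mathbf u|,\qquad k_\eta(t)=C\int_t^\infty\rho(\tau)\min\{1,\eta(1+\tau)\}\,d\tau .$$

Finite variance gives $\int\tau\rho\,d\tau<\infty$. Hence $K$ is integrable, and $\|k_\eta\|_1\to0$ as $\eta\to0$. Also $|\mathbf f|\le\varepsilon$ and $\mathbf f(t)\to0$. The characteristic roots are the zeros of $\det(I-\hat K(z))$.

We use the two Paley–Wiener theorems [19, Ch. 2]. If this determinant has no zero in the closed right half-plane, $K$ has an integrable resolvent on the half-line. If it has no zero on the imaginary axis, $K$ has an integrable resolvent on the whole line.

**No roots.** The half-line theorem and (D1) give

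$$\sup|\mathbf u|\le C\big(\varepsilon+\|k_\eta\|_1\sup|\mathbf u|\big).$$

Fix $\eta$ with $C\|k_\eta\|_1\le1/2$. Then $|\mathbf u|\le2C\varepsilon$, and for $2C\varepsilon<\eta$ this bound persists for all time by continuity. Since $\mathbf f(t)\to0$, the same estimate gives $\limsup|\mathbf u|\le\frac12\limsup|\mathbf u|$. The equilibrium is asymptotically stable.

**A root $z_0$ with $\operatorname{Re}z_0>0$.** Let $\ell$ be a nonzero linear functional that vanishes on the range of $I-\hat K(z_0)$. The matrix $\int_0^\infty\rho(t)e^{(Q^*-z_0)t}dt$ is invertible, since its eigenvalues $\hat\rho(z_0+\Lambda_k)$ are nonzero. We can therefore fix a small $\tau_0>0$ and a real unit vector $\boldsymbol\xi$ such that the initial deviation $\mathbf e(\tau,0)=\varepsilon\boldsymbol\xi\,\mathbf 1_{\tau\le\tau_0}$ gives

$$|\ell(\hat{\mathbf f}(z_0))|=c_1\varepsilon,\qquad c_1>0 .$$

This deviation is admissible for small $\varepsilon$, because $\mathbf y^*$ stays away from the boundary of the simplex on $[0,\tau_0]$.

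Suppose the equilibrium is stable. For any $\eta$ we can then choose $\varepsilon$ so that $|\mathbf u|\le\eta$ for all time. Roots in the open half-plane are isolated, so some line $\operatorname{Re}z=\gamma$ with $0<\gamma<\operatorname{Re}z_0$ contains none. Apply the whole-line theorem to $e^{-\gamma t}K(t)$. In the norm $\|\mathbf u\|_\gamma=\int_0^\infty e^{-\gamma t}|\mathbf u|\,dt$, it gives

$$\|\mathbf u\|_\gamma\le C\big(\varepsilon+\|k_\eta\|_1\|\mathbf u\|_\gamma\big).$$

So $\|\mathbf u\|_\gamma\le2C\varepsilon$ for small $\eta$. Transforming (D1) at $z_0$ and applying $\ell$, we find

$$c_1\varepsilon=|\ell(\hat{\mathbf h}(z_0))|\le C'\|k_\eta\|_1\,\varepsilon .$$

This is false for small $\eta$, so the equilibrium is unstable. Both arguments apply to several populations, with each component averaged over its own experience density. ∎
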